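# A Two-Thirds Majority Rule for Multiple Treatments When Valid Instruments Disagree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majority rules for instrumental variables (IVs) presume that all valid instruments identify the same effect, which fails under heterogeneous effects. With one treatment, the median is still an average of valid IV estimands. We ask what replaces it with $d$ treatments. How many of $p$ instruments must be valid for some observable value of $r$ treatment contrasts to be a weighted estimand of the valid instruments alone, whichever they are? For relevance matrices in general position, the sharp worst-case answer is more than $(rp+d-r)/(r+1)$. At $r=1$ this is the generalized majority rule. When the bound fails, observationally equivalent models can rank the treatments in a cycle. For Gaussian relevance the answer is dimension-free: the whole effect vector requires a valid fraction of $2/3+O_P(\sqrt{d/p})$ for every $d\ge2$. No relevance matrix in general position improves on two thirds by more than $d/3$ instruments. For Gaussian designs and arbitrary responses, this raises the constant $1/(d+1)$ of the regression-depth centerpoint theorem to the optimal $1/3$. The results also yield an estimator that needs no IV selection.

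## 1 Introduction

Instrumental variables overcome unmeasured confounding when they are valid, that is, unconfounded and without direct effects on the outcome. In applications such as multivariable Mendelian randomization, some candidates are invalid and the analyst does not know which.

For $p$ instruments and $d$ treatments with constant effects, Mei, Fan and Guo (2026) cast identification as a vote. Each IV defines a hyperplane in the effect space, and the valid hyperplanes meet at the true effect. Their *generalized majority rule* ensures that this point wins. When any $d$ instruments are jointly relevant, it asks for more than $(p+d-1)/2$ valid IVs, a bound also obtained by Liang, Sanderson and Windmeijer (2022).

The vote relies on exact agreement among the valid IVs. Under heterogeneous effects their hyperplanes need not meet, and in a sample they fail to meet even under constant effects. For one treatment, Deaner (2026) shows that plurality voting can then fail, whereas the median remains a weighted average of valid IV estimands if a majority is valid. This paper determines when such a guarantee is possible with multiple treatments.

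### 1.1 Joint Majority Rule

Suppose that at least $v$ instruments are valid and that $r$ linear contrasts of the effects are to be reported together. We seek a value that can be reproduced by reweighting the valid IVs, whichever they are. We call the set of such values the *core*.

Theorems 1 and 2 show that the core is nonempty for all reduced forms with relevance matrix in general position if and only if
$$v>\frac{rp+d-r}{r+1}.\tag{1}$$
The generalized majority rule is the case $r=1$. It protects each effect separately, but not the comparisons among them. The whole effect vector needs a valid fraction above $d/(d+1)$.

### 1.2 Two-Thirds Majority Rule

The fraction $d/(d+1)$ tends to one, but it reflects unfavorable relevance matrices. Our main result, Theorems 3 and 4, is that for Gaussian relevance the required fraction tends to $2/3$ whenever $d\ge2$ and $d/p\to0$. The outcome associations are unrestricted and may depend on the relevance matrix. Asymptotically, no relevance matrix in general position does better.

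Thus the second treatment raises the required majority from one half to two thirds, and further treatments cost nothing to first order. The proof rests on a sharp inequality for angles between centered random directions (Lemma 2).

### 1.3 Additional Related Literature

Deaner (2026) is the closest econometric work and treats $d=1$, building on the median estimator of Han (2008). The set of all weighted least squares fits was described by Gilstein and Leamer (1983) and Ben-Tal and Teboulle (1990), and Lemma 1(a)–(b) is essentially theirs. That set is closely related to the falsification adaptive set of Masten and Poirier (2021).

For $r=d$, the core is a level set of regression depth (Rousseeuw and Hubert, 1999), up to the treatment of ties. Sufficiency of (1) is then essentially the centerpoint theorem of Amenta et al. (2000) and Mizera (2002); see also Schnider and Soberón (2023). For $r=1$ sufficiency is elementary. Theorem 1 adds the intermediate range, where the relevant sets are nonconvex projections, and covers arbitrary relevance matrices. It parallels the topological central point theorem of Karasev (2012), which does not apply directly because IV estimands are undefined on part of the weight simplex.

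In spatial voting, Greenberg (1979) obtained the worst-case quota $d/(d+1)$. Caplin and Nalebuff (1988) obtained a dimension-free quota of 64% by restricting the distribution of ideal points. Theorem 4 restricts only the directions that voters care about. The best dimension-free bound we can extract from earlier work for our problem is a valid fraction of about $0.761$ (Remark 1).

**Structure.** Section 2 defines the core and establishes (1). Section 3 gives the two-thirds rule, Section 4 treats estimation, and Section 5 concludes. All proofs are in the supplementary Section A.

**Notations.** We write $p$ and $d$ for the $p_z$ and $p_d$ of Mei, Fan and Guo (2026). Throughout, $1\le r\le d\le v\le p$, $s=p-v$ and $[p]=\{1,\dots,p\}$. The $k$-th row of $\Upsilon$ is $\Upsilon_k^\top$, and $\Upsilon_V$ collects the rows in $V$. Norms are Euclidean, and $\theta(u,u')\in[0,\pi]$ is the angle between unit vectors. An unsubscripted $\pi$ is the circle constant.

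## 2 The Model and the Core

For individual $i$, let
$$Y_i=D_i^\top\beta^{(i)}+Z_i^\top\kappa^{(i)}+\zeta_i,\qquad D_i=\Upsilon^{(i)\top}Z_i+\varepsilon_i,\tag{2}$$
with treatments $D_i\in\mathbb R^d$ and instruments $Z_i\in\mathbb R^p$. The instruments have nonsingular covariance and are independent of $(\beta^{(i)},\kappa^{(i)},\Upsilon^{(i)},\zeta_i,\varepsilon_i)$. The vector $\kappa^{(i)}$ absorbs direct effects and linear confounding. The valid set is $V^*=\{k:\kappa^{(i)}_k=0\text{ a.s.}\}$.

The reduced-form coefficients, assumed to exist, are $\Upsilon=\mathbb E\Upsilon^{(i)}$ and $\Gamma=\mathbb E(\Upsilon^{(i)}\beta^{(i)}+\kappa^{(i)})$. The $k$-th IV defines the hyperplane on which
$$\pi_k(\beta)=\Gamma_k-\Upsilon_k^\top\beta$$
vanishes. A $d$-subset $H$ with $\Upsilon_H$ nonsingular is *just-identifying* and has estimand $\beta^H=\Upsilon_H^{-1}\Gamma_H$. The letter $H$ always denotes a $d$-subset.

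**Assumption 1 (General Position).** Every $d$ rows of $\Upsilon$ are linearly independent.

For weights $w_k\ge0$ whose support indexes rows of rank $d$, define the weighted IV estimand
$$\beta(w)=\arg\min_\beta\sum_k w_k\pi_k(\beta)^2 .$$
Two-stage least squares with uncorrelated instruments is an example. When $\operatorname{rank}\Upsilon_V=d$, put
$$\mathcal B(V)=\text{closure of }\{\beta(w):\operatorname{supp}w=V\},\qquad \mathcal K(V)=\operatorname{conv}\{\beta^H:H\subset V\text{ just-identifying}\}.$$
By continuity, $\mathcal B(V)$ increases with $V$ and contains these $\beta^H$. Lemma 1 shows that $\mathcal B(V)\subset\mathcal K(V)$.

Let $\Lambda$ be an $r\times d$ matrix of rank $r$, whose rows are the contrasts of interest. The *core* is
$$\mathcal C_v(\Lambda)=\bigcap_{|V|=v}\Lambda\mathcal B(V),\qquad \mathcal C_v=\mathcal C_v(\mathrm I_d).$$

The core depends only on the reduced form. If $|V^*|\ge v$, each of its points lies in $\Lambda\mathcal B(V^*)$, so the invalid IVs can do no more than change the weights on the valid ones. In particular, the core inherits every convex restriction shared by the valid just-identified estimands, such as a sign or a ranking of treatments. Whether those estimands are themselves proper averages of individual effects is a separate question (Bhuller and Sigstad, 2024).

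### 2.1 Voting on Directions

Since the valid IVs need not vote for a common point, we let them vote on moves. At a candidate $\beta$, the $k$-th IV *supports* a direction $u\neq0$ if $\pi_k(\beta)\Upsilon_k^\top u>0$, so that a small step brings $\beta$ closer to its hyperplane. It *abstains* if $\Upsilon_k^\top u=0$, and *objects* otherwise. Let $\operatorname{dep}(\beta)$ be the smallest number of objections to any direction.

**Lemma 1.** *Let $\operatorname{rank}\Upsilon_V=d$.*

*(a) If $\operatorname{supp}w=V$, then $\beta(w)$ is the average of the $\beta^H$, $H\subset V$, with weights proportional to $\det(\Upsilon_H)^2\prod_{k\in H}w_k$.*

*(b) $\beta\in\mathcal B(V)$ if and only if every direction at $\beta$ meets an objection from $V$.*

*(c) Under Assumption 1, $\mathcal C_v=\{\beta:\operatorname{dep}(\beta)>s\}$, and $\operatorname{dep}$ attains its maximum at some $\beta^H$.*

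The generalized majority rule does not make the core nonempty. Take two treatments and the six hyperplanes below, with $v=4$. Assumption 1 holds, and $4>(6+2-1)/2$.

| IVs | Hyperplanes | If this pair is invalid, every valid $\beta^H$ has |
|---|---|---|
| 1, 2 | $-\beta_1=2,\quad -2\beta_1+\beta_2=3$ | $\beta_1\ge1$ |
| 3, 4 | $\beta_1-\beta_2=2,\quad \beta_1-2\beta_2=3$ | $\beta_2-\beta_1\ge1$ |
| 5, 6 | $\beta_2=2,\quad \beta_1+\beta_2=3$ | $-\beta_2\ge1$ |

In the first case treatment 1 beats no treatment. In the second, treatment 2 beats treatment 1. In the third, no treatment beats treatment 2. Any reported vector contradicts one of these unanimous verdicts.

### 2.2 Joint Majority Rule

For an arbitrary relevance matrix and $1\le j\le d$, define
$$g_j=\min_{\dim E=j}\big|\{k:\Upsilon_k\not\perp E\}\big|,$$
where $E$ ranges over subspaces of $\mathbb R^d$. This is the smallest number of IVs relevant to a $j$-dimensional family of treatment combinations. In coding theory the $g_j$ are the generalized Hamming weights (Wei, 1991).

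**Theorem 1 (Joint Majority Rule).** *Suppose that*
$$g_j>(j+1)s\quad\text{for }j=1,\dots,r.\tag{3}$$
*Then every $v$ rows of $\Upsilon$ have rank $d$, and $\mathcal C_v(\Lambda)\ne\varnothing$ for every $\Gamma$ and every $\Lambda$ of rank $r$. Under Assumption 1, (3) is equivalent to (1).*

For a single contrast $a^\top\beta$, connectedness of $\mathcal B(V)$ gives the explicit form
$$\mathcal C_v(a^\top)=\Big[\max_{|V|=v}\min_{H\subset V}a^\top\beta^H,\ \min_{|V|=v}\max_{H\subset V}a^\top\beta^H\Big].$$
For $d=1$ and $v=\lfloor p/2\rfloor+1$, this is the set of medians studied by Deaner (2026).

### 2.3 Can the Rule Be Relaxed?

The rule cannot be relaxed, even if $\mathcal B(V)$ is replaced by the larger set $\mathcal K(V)$. For $b\in\mathbb R^r$, set $b_0=b_{r+1}=0$ and
$$\ell_m(b)=b_{m+1}-b_m,\qquad m=0,\dots,r.$$
These comparisons form a cycle and sum to zero.

**Theorem 2.** *Fix $\Lambda$ and suppose that (1) fails. There are $v$-subsets $V_0,\dots,V_r$ and a nonempty open set of reduced forms $(\Gamma,\Upsilon)$ satisfying Assumption 1, each with the following properties.*

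*(a) $\ell_m(\Lambda\beta^H)>1$ for all $m$ and all $H\subset V_m$. Hence $\bigcap_m\Lambda\mathcal K(V_m)=\varnothing$.*

*(b) There are $r+1$ models (2) with this reduced form and a common law of $(Y_i,D_i,Z_i)$. In model $m$, the valid set is $V_m$ and every individual has $\ell_m(\Lambda\beta^{(i)})>1$.*

Consequently, at any sample size, any estimator $\hat b$ has $\ell_m(\hat b)\le0$ with probability at least $1/(r+1)$ in one of these models. Its sign then contradicts every individual effect and every valid just-identified estimand.

This failure occupies an open set. Under constant effects, by contrast, failure of the plurality rule is a null event for continuously distributed coefficients once more than $d$ instruments are valid (Mei, Fan and Guo, 2026, Proposition 1).

## 3 Two-Thirds Majority Rule

We now fix the relevance matrix and consider the whole effect vector. Under Assumption 1, define the required majority
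$$v^*(\Upsilon)=\min\{v\ge d:\ \mathcal C_v\neq\varnothing\text{ for every }\Gamma\in\mathbb R^p\}.$$
By Section 2, its largest possible value is $\lfloor dp/(d+1)\rfloor+1$.

### 3.1 Necessity for Every Relevance Matrix

**Theorem 3.** *If $d\ge2$ and Assumption 1 holds, then $v^*(\Upsilon)>(2p-d+2)/3$.*

The construction takes three points $a_1,a_2,a_3$ and lets $\Gamma_k$ be the median of the three numbers $\Upsilon_k^\top a_m$. At any candidate off its hyperplane, an IV then supports moving toward at least two of the three points.

For $d=2$, Theorems 1 and 3 give $v^*(\Upsilon)=\lfloor2p/3\rfloor+1$ for every $\Upsilon$ in general position. With nine instruments and two exposures, as in the lipid application of Mei, Fan and Guo (2026), six valid IVs guarantee a nonempty core for either effect. The guarantee for the pair requires seven.

### 3.2 Sufficiency for Isotropic Relevance

A standard Gaussian row gives opposite signs to unit vectors $u$ and $u'$ with probability $\theta(u,u')/\pi$. We measure the shortfall of $\Upsilon$ from this benchmark by
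$$\Delta(\Upsilon)=\sup_{\|u\|=\|u'\|=1}\left\{\frac{\theta(u,u')}{\pi}-\frac1p\big|\{k:(\Upsilon_k^\top u)(\Upsilon_k^\top u')<0\}\big|\right\}\ \ge0 .$$

**Theorem 4 (Two-Thirds Majority Rule).**

*(a) Under Assumption 1, $\mathcal C_v\ne\varnothing$ for every $\Gamma$ if*
$$v>\tfrac23p+\tfrac32p\,\Delta(\Upsilon)+d-1.\tag{4}$$

*(b) Let $d\ge2$ and $\Upsilon_k=\rho_kA\xi_k$, where the $\xi_k$ are independent $N(0,\mathrm I_d)$ vectors, $A$ is nonsingular, and the $\rho_k$ are arbitrary nonzero scalars. There is an absolute constant $C$ such that, for $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$\frac23-\frac{d-2}{3p}<\frac{v^*(\Upsilon)}{p}\le\frac23+C\sqrt{\frac{d+\log(1/\alpha)}{p}} .$$

Part (b) allows correlated first-stage coefficients and unequal instrument strengths. Since $\Lambda\mathcal C_v\subset\mathcal C_v(\Lambda)$, one effect vector serves all contrasts at once. Regression depth is at least $\operatorname{dep}$, so these designs admit a fit of regression depth at least $p/3-O_P(\sqrt{pd})$ for every response vector.

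If the core is empty, a fixed-point argument finds a candidate at which several widely supported directions average to zero. Directions with many common supporters must make small angles with one another. The next lemma limits how small those angles can be.

**Lemma 2.** *Let $U,U'$ be independent, identically distributed unit vectors in $\mathbb R^d$ with $\mathbb EU=0$. Then*
$$\mathbb E\,\theta(U,U')\ge\frac{4\pi}{9}.$$
*Equality holds for the uniform distribution on three coplanar directions at mutual angle $2\pi/3$.*

The pointwise inequality of Goemans and Williamson (1995) gives only about $0.439\pi$. To reach $4\pi/9$ we use a third independent copy, in the spirit of three-point bounds for spherical codes (Bachoc and Vallentin, 2008).

*Remark 1 (Least absolute deviations).* At a minimizer of $\sum_k|\pi_k(\beta)|$, the IVs objecting to $u$ carry at least half of $\sum_k|\Upsilon_k^\top u|$. The minimizer is therefore in the core if no $s$ rows carry half of this sum for any $u\ne0$. For Gaussian rows and $d/p\to0$, that property holds below the threshold $s/p\approx0.239$ of Dwork, McSherry and Talwar (2007). Linear programming thus finds a core point in this range. Theorem 4 extends existence to the optimal fraction $1/3$.

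## 4 Robust Estimation without IV Selection

Theorems 1 and 4(a) are deterministic, so they also apply to estimated coefficients $(\hat\Gamma,\hat\Upsilon)$. Hats denote the resulting sample objects. Let
$$e=\|\hat\Gamma_{V^*}-\Gamma_{V^*}\|+\|\hat\Upsilon_{V^*}-\Upsilon_{V^*}\|.$$

**Proposition 1.** *Suppose that $\Upsilon$ and $\hat\Upsilon$ satisfy Assumption 1, that $|V^*|\ge v$, and that $\hat b\in\hat{\mathcal C}_v(\Lambda)$.*

*(a) There are $c,C>0$, depending only on $\Lambda$, $\Gamma_{V^*}$ and $\Upsilon_{V^*}$, such that $\operatorname{dist}(\hat b,\Lambda\mathcal B(V^*))\le Ce$ whenever $e\le c$.*

*(b) If a convex set $\mathcal E$ contains $\Lambda(\beta^H-\hat\beta^H)$ for all $H\subset V^*$, then $\hat b+\mathcal E$ meets $\Lambda\mathcal K(V^*)$.*

With fixed dimensions and $\sqrt n$-consistent reduced-form estimates, part (a) gives the parametric rate. The bound does not involve the invalid rows, so it holds equally for locally and strongly invalid IVs. If the valid hyperplanes meet at $\beta^*$, both target sets reduce to $\{\Lambda\beta^*\}$. Part (b) gives a conservative confidence region, with $\mathcal E$ the convex hull of simultaneous Wald regions for the just-identified estimation errors.

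For the whole vector, Lemma 1(c) supplies an estimator with no tuning parameter: report the just-identified estimator $\hat\beta^H$ of largest sample depth. It belongs to every nonempty sample core, so $v$ need not be specified. It lies in $\hat{\mathcal B}(V^*)$ whenever its depth exceeds the number of invalid IVs, even if $H$ itself contains invalid IVs.

## 5 Conclusion

When valid instruments disagree, the generalized majority rule protects one contrast at a time. Protecting $r$ contrasts jointly requires (1) in the worst case. For Gaussian relevance, two thirds is the sharp asymptotic requirement for the whole effect vector in every dimension above one.

Two questions remain open. For Gaussian relevance and $2\le r<d$, two thirds suffices, but we do not know whether it is necessary. We also do not know whether a core point can be found at the two-thirds threshold in time polynomial in both $p$ and $d$.

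# Supplementary Materials

## A Proofs

### A.1 Proofs of Section 2

**Proof of Lemma 1.** (a) Solve the normal equations by Cramer's rule, and expand both determinants by the Cauchy–Binet formula. This is Jacobi's identity.

(b) Suppose that no IV in $V$ objects to $u$ at $\beta$. Then $\pi_k(\beta)\Upsilon_k^\top u>0$ for every $k\in V$ with $\Upsilon_k^\top u\ne0$, and such $k$ exist by the rank condition. These strict inequalities persist near $\beta$. They contradict the normal equation $\sum_kw_k\pi_k\Upsilon_k^\top u=0$ for any $w$ with support $V$. Hence $\beta\notin\mathcal B(V)$.

Conversely, suppose that every direction meets an objection. Let $J=\{k\in V:\pi_k(\beta)=0\}$ and $N=\ker\Upsilon_J$. For each nonzero $u\in N$, some $k\in V\setminus J$ has $\pi_k(\beta)\Upsilon_k^\top u<0$. By Stiemke's theorem of the alternative, there are $w_k>0$ such that
$$\sum_{k\in V\setminus J}w_k\pi_k(\beta)\Upsilon_k\perp N.$$
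Thus $\beta$ minimizes $q=\sum_{k\in V\setminus J}w_k\pi_k^2$ on $\beta+N$, and the rank condition makes this minimizer unique.

Give the IVs in $J$ a common weight tending to infinity. The resulting estimands are bounded by (a). Each limit point lies in $\beta+N$ and has $q$-value at most $q(\beta)$, so it equals $\beta$. Hence $\beta\in\mathcal B(V)$.

(c) A set of objectors meets every $v$-subset exactly when it has more than $s$ members. With (b), this gives the first claim.

If fewer than $d$ residuals vanish at $\beta$, move within the intersection of their hyperplanes until another residual first vanishes. No residual reverses sign, and an IV with zero residual objects whenever it does not abstain. Hence no objection is lost. Repeating this step reaches some $\beta^H$ without decreasing the depth. ∎

**Proof of Theorem 1.** Since $g_1>s$, any $v$ rows have rank $d$. For $|S|=s$, let $A_S=\Lambda\mathcal B([p]\setminus S)$, a nonempty compact set. Suppose that $\bigcap_SA_S=\varnothing$. The function $\max_S\operatorname{dist}(b,A_S)$ is then positive, continuous and coercive on $\mathbb R^r$. It therefore exceeds some $2\delta>0$ everywhere.

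*Step 1: Covering.* Write $\mathcal K=\mathcal K([p])$, and let $R\subset\mathbb R^r$ be a closed cube containing the $\delta$-neighborhood of $\Lambda\mathcal K$. Triangulate $R$, and call the closed stars of its vertices in the barycentric subdivision *cells*. The cells cover $R$. For a fine enough triangulation, each has diameter at most $\delta$.

Any $c$ distinct cells meet only if their vertices span a simplex. Their intersection is then the dual cell of that simplex, a polyhedron of dimension at most $r-c+1$. In particular, $c\le r+1$.

For each cell $Q$, choose $S_Q$ such that
$$\operatorname{dist}(b,A_{S_Q})>\delta\quad\text{for all }b\in Q.\tag{A1}$$

*Step 2: Fixed points.* For $b\in R$, define the Lipschitz weights
$$w_k(b)=\prod_{Q:\,k\in S_Q}\operatorname{dist}(b,Q),$$
where an empty product equals one. Their support is $W(b)=[p]\setminus\bigcup_{Q\ni b}S_Q$. Let $F(b)$ be the affine space of minimizers of $\sum_kw_k(b)\pi_k^2$.

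The space $F(b)$ meets $\mathcal K$. To see this, add $\tau>0$ to every weight, apply Lemma 1(a), and take a limit point as $\tau\to0$. Hence $F(b)\cap\mathcal K$ is the set of minimizers over $\mathcal K$. It is nonempty, compact and convex, and has closed graph in $b$.

For each $\eta\in\mathbb R^r$ with $\|\eta\|<\delta$, Kakutani's theorem applies to $b\mapsto\eta+\Lambda(F(b)\cap\mathcal K)$ on $R$. It gives a point $b\in R$ with
$$\eta\in b-\Lambda F(b).\tag{A2}$$

*Step 3: Dimension count.* We show that the vectors $\eta$ with $\|\eta\|<\delta$ that satisfy (A2) for some $b$ form a Lebesgue-null set. This contradicts Step 2.

If $b$ lies in exactly one cell $Q$, then $W(b)=[p]\setminus S_Q$ and $\Lambda F(b)\subset A_{S_Q}$. In that case (A2) contradicts (A1).

Now let $X$ be the set of points lying in exactly a given collection of $c\ge2$ cells. On $X$ the support is a fixed set $W$, which omits at most $cs$ IVs. Put $N=\ker\Upsilon_W$. Since $c-1\le r$, condition (3) gives $g_{c-1}>cs$, and therefore $\dim N\le c-2$.

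For $b\in X$ we have $F(b)=x(b)+N$, where $x(b)$ is the unique minimizer in $N^\perp$. It is a smooth function of the positive weights, hence locally Lipschitz on $X$. Every $\eta$ satisfying (A2) with $b\in X$ thus lies in the image of the locally Lipschitz map
$$X\times N\ni(b,z)\longmapsto b-\Lambda\{x(b)+z\}.$$
The domain lies in finitely many affine spaces of dimension at most $(r-c+1)+(c-2)=r-1$. Its image is therefore null in $\mathbb R^r$. There are finitely many sets $X$, which completes the contradiction.

Finally, Assumption 1 gives $g_j=p-d+j$. If $s=0$, both (1) and (3) hold. If $s\ge1$, the strongest inequality in (3) is $p-d+r>(r+1)s$, which is (1). ∎

**Proof of Theorem 2.** The construction borrows Pollak's circular arrangement from the theory of parking functions (see Foata and Riordan, 1974).

Failure of (1) means that $p-d+r\le(r+1)s$. Hence $s\ge1$, and $v\ge d$ gives $p-d+r\ge r+1$. We can therefore partition $[p]$ into nonempty sets $S_0,\dots,S_r$ of size at most $s$ and a set $T$ of size $d-r$. Let $V_m$ be any $v$-subset disjoint from $S_m$.

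*Step 1: Hyperplanes.* Place positions $0,\dots,d$ on a cycle, and write $\langle j\rangle\in\{0,\dots,d\}$ for the residue of $j$ modulo $d+1$. Give IV $k$ the starting position $q(k)=m$ if $k\in S_m$, and $q(k)=r$ if $k\in T$.

Define $b^{[m]}\in\mathbb R^r$ by $\ell_m(b^{[m]})=-2r$ and $\ell_{m'}(b^{[m]})=2$ for $m'\ne m$. These $r+1$ points are affinely independent. Since $\Lambda$ is onto, there is a simplex $a_0,\dots,a_d$ in $\mathbb R^d$ with $\Lambda a_{\langle m-1\rangle}=b^{[m]}$ for $m=0,\dots,r$. Let $x_j(\beta)$ be its barycentric coordinates.

Take algebraically independent reals $c_{kj}$ and a small $\tau>0$. Define $(\Gamma_k,\Upsilon_k)$ through the affine function
$$\pi_k(\beta)=\sum_{j=0}^dc_{kj}\,\tau^{\langle j-q(k)\rangle}x_j(\beta).$$

*Step 2: Limits of the estimands.* Fix $H$. Let $M_j$ be the minor of its $d\times(d+1)$ coefficient matrix that omits column $j$. Define the cost of an injection $\sigma:H\to\{0,\dots,d\}$ as $\sum_{k\in H}\langle\sigma(k)-q(k)\rangle$.

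Algebraic independence prevents cancellation in the determinant expansion. The lowest power of $\tau$ in $M_j$ is therefore the least cost of an injection that leaves $j$ vacant. Modulo $d+1$, this cost equals a constant minus $j$, so the $d+1$ lowest powers are distinct. Let $j^*$ have the smallest one.

For small $\tau$ we then have $\sum_j(-1)^jM_j\ne0$. Thus $\Upsilon_H$ is nonsingular, and $x_j(\beta^H)$ is proportional to $(-1)^jM_j$. It follows that $\beta^H\to a_{j^*}$ as $\tau\to0$.

*Step 3: The vacant position.* Let $\sigma$ have least cost among all injections, so that it leaves $j^*$ vacant. No forward path from $q(k)$ to $\sigma(k)$ contains $j^*$, since stopping there would be cheaper. The IV assigned to $m=\langle j^*+1\rangle$ must therefore start at $m$. Hence $m\le r$ and $\Lambda\beta^H\to b^{[m]}$.

We claim that $H$ meets $S_m$. This is immediate if $m<r$. If $m=r$, then $j^*=r-1$, and the $d-r+1$ IVs assigned to positions $r,\dots,d$ must all start at $r$. Since $|T|=d-r$, one of them is in $S_r$.

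Consequently, if $H\subset V_m$, then $\Lambda\beta^H\to b^{[m']}$ for some $m'\ne m$, and $\ell_m(\Lambda\beta^H)\to2$. Fix $\tau$ small enough for all $H$. Assumption 1 and the strict inequalities in (a) then hold, and they persist in a neighborhood of $(\Gamma,\Upsilon)$. The intersection in (a) is empty because $\sum_m\ell_m=0$.

*Step 4: Equivalent models.* Draw $Z_i\sim N(0,\mathrm I_p)$ and an independent type $G_i$ uniform on $[p]$. Set
$$D_i=p\,\Upsilon_{G_i}Z_{i,G_i},\qquad Y_i=p\,\Gamma_{G_i}Z_{i,G_i}.$$
This law has reduced form $(\Gamma,\Upsilon)$.

In model $m$, give type $k$ an effect $\beta^{[k]}$ with $\ell_m(\Lambda\beta^{[k]})>1$. If $k\in V_m$, take $\beta^{[k]}=\beta^H$ with $k\in H\subset V_m$. Otherwise take any such point off the $k$-th hyperplane. Give this type the direct effect $p\,\pi_k(\beta^{[k]})$ for IV $k$ and zero for the other IVs. Then (2) holds with zero errors, and the valid set is $V_m$. This proves (b). ∎

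### A.2 Proofs of Section 3

**Proof of Theorem 3.** Let $d\le v\le(2p-d+2)/3$, so that $3s\ge p+d-2\ge p$. By Lemma 1(c), it suffices to construct $\Gamma$ with $\operatorname{dep}(\beta)\le s$ for all $\beta$.

*Step 1: Three points.* Choose a two-dimensional subspace on which the rows of $\Upsilon$ restrict to pairwise independent functionals. A generic subspace has this property. The kernels of these functionals are $p$ distinct lines. Choose three further lines that cut the circle of lines into three arcs, each containing at most $s$ kernels. Take a triangle $a_1a_2a_3$ in the subspace with sides parallel to these three lines.

For each $k$, the three numbers $\Upsilon_k^\top a_m$ are distinct. Let $I_m$ be the set of IVs whose middle value occurs at $a_m$. We have $k\in I_m$ exactly when the parallel to its kernel through $a_m$ enters the triangle. The three interior angles correspond to the three arcs, so $|I_m|\le s$.

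Every $(d+1)$-subset $J$ has a dependence $\sum_{k\in J}\lambda_k\Upsilon_k=0$ with all $\lambda_k\ne0$. If $J$ is not contained in a single $I_m$, then
$$\sum_{m=1}^3\Big(\sum_{k\in J\cap I_m}\lambda_k\Upsilon_k\Big)^{\!\top}a_m=0\tag{A3}$$
is a nontrivial linear equation in $(a_1,a_2,a_3)$, by Assumption 1. Perturb the three points in $\mathbb R^d$ so that all these equations fail and the orderings of the $\Upsilon_k^\top a_m$ are unchanged. Set $\Gamma_k=\Upsilon_k^\top a_m$ for $k\in I_m$.

*Step 2: Objections.* Let $\beta\notin\{a_1,a_2,a_3\}$. At most $d$ residuals vanish at $\beta$. Indeed, $d+1$ vanishing residuals within one $I_m$ would force $\beta=a_m$, and any other $d+1$ would imply (A3).

Consider the three directions $a_m-\beta$. An IV with nonzero residual supports at least two of them, because $\Gamma_k$ is the median of the $\Upsilon_k^\top a_m$. An IV with zero residual objects to exactly two. The total number of objections is thus at most $p+d\le3s+2$, and some direction receives at most $s$.

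At $\beta=a_m$, take the direction $a_{m'}-a_m$ with $m'\ne m$. For $k\notin I_m$, the value $\Upsilon_k^\top a_m$ is the largest or smallest of the three, so IV $k$ supports this direction. There are again at most $s$ objections. ∎

**Proof of Lemma 2.** Let $U_1,U_2,U_3$ be independent copies of $U$, and put $a=U_1^\top U_2$, $b=U_2^\top U_3$, $c=U_3^\top U_1$. Write $m_j=\mathbb Ea^j$ and $\mu=\mathbb E(abc)$. Centering gives $m_1=0$ and $\mathbb E\{f(a)b\}=0$ for every bounded $f$, and likewise for the other pairs.

*Step 1: A moment inequality.* The Gram determinant $1-a^2-b^2-c^2+2abc$ is nonnegative, so
$$1-3m_2+2\mu\ge0.\tag{A4}$$
Schur's inequality states that, for $x,y,z\ge0$,
$$x^3+y^3+z^3+3xyz\ge x^2(y+z)+y^2(z+x)+z^2(x+y).$$
Apply it to $(x,y,z)=(1-a,1-b,1-c)$. We have
$$\mathbb Ex^3=1+3m_2-m_3,\qquad \mathbb E(x^2y)=1+m_2,\qquad \mathbb E(xyz)=1-\mu.$$
Taking expectations gives $\mu\le m_2-m_3$. Together with (A4),
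$$\mathbb E\{(1-a^2)(1+2a)\}=1-m_2-2m_3\ge0.\tag{A5}$$

*Step 2: A cubic minorant.* Put $\gamma=\frac23\big(\frac{4\pi}9-\frac2{\sqrt3}\big)$, which satisfies $0.16<\gamma<1/6$. We claim that
$$h(t)=\arccos t-\frac{4\pi}9(1-t)-\gamma(1-t^2)(1+2t)\ge0\quad\text{on }[-1,1].$$
Direct calculation gives $h(-\frac12)=h'(-\frac12)=h(1)=0$ and
$$h''(t)=-t(1-t^2)^{-3/2}+\gamma(2+12t).$$
For $y\in[0,1)$, the bound $(1-y^2)^{-3/2}\ge1+\frac32y^2$ yields
$$h''(-y)\ge\tfrac32y^3-y+2\gamma\ge2\gamma-\tfrac{2\sqrt2}{9}>0.$$
Thus $h$ is strictly convex on $[-1,0]$ with a double zero at $-\frac12$. It is nonnegative there, and $h(0)$ and $h'(0)$ are positive.

On $[0,1)$, the function $h''$ is concave, starts positive and tends to $-\infty$. Hence $h'$ first increases and then decreases. Since $h'(0)>0$, it changes sign at most once, from positive to negative. Therefore $h\ge\min\{h(0),h(1)\}=0$ on $[0,1]$.

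Combining $\mathbb Eh(a)\ge0$ with (A5) gives $\mathbb E\arccos a\ge4\pi/9$. For three equally spaced coplanar directions, the mean angle is $\frac23\cdot\frac{2\pi}3=\frac{4\pi}9$. ∎

**Proof of Theorem 4.** (a) Suppose that $\mathcal C_v=\varnothing$. Put $t=v-d+1$, and say that a unit vector *wins* at $\beta$ if at least $t$ IVs support it. By Lemma 1(c), every $\beta$ has a direction with at most $s$ objections. At most $d-1$ IVs abstain, so this direction wins. A direction that wins at $\beta$ also wins in a neighborhood of $\beta$.

*Step 1: Winning directions that average to zero.* The $k$-th IV supports $-\beta$ whenever $|\Upsilon_k^\top\beta|>|\Gamma_k|$. By Assumption 1, the points at which $d$ or more IVs violate this inequality form a bounded set. We can therefore choose a closed ball $R$ centered at zero such that $-\beta/\|\beta\|$ wins at every boundary point $\beta$.

A finite partition of unity on $R$ gives a continuous map $G:R\to\mathbb R^d$ such that $G(\beta)$ is a convex combination of directions winning at $\beta$. By Brouwer's theorem, some $\beta\in R$ equals the projection of $\beta+G(\beta)$ onto $R$. At this point either $G(\beta)=0$, or $\beta$ is on the boundary and $G(\beta)$ is a positive multiple of $\beta$. In both cases, zero is in the convex hull of the directions winning at $\beta$.

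*Step 2: Counting support.* Let $U$ be a random direction with mean zero that always wins at this $\beta$, and let $U'$ be an independent copy. Every winning $u$ satisfies
$$\sum_k\operatorname{sgn}\{\pi_k(\beta)\}\operatorname{sgn}(\Upsilon_k^\top u)\ge2t-p>0.$$
Average over $U$ and apply the Cauchy–Schwarz inequality. The definition of $\Delta=\Delta(\Upsilon)$ and Lemma 2 then give
$$
\begin{aligned}
\Big(\frac{2t-p}{p}\Big)^2
&\le\frac1p\sum_k\big\{\mathbb E\operatorname{sgn}(\Upsilon_k^\top U)\big\}^2
=\mathbb E\Big\{\frac1p\sum_k\operatorname{sgn}(\Upsilon_k^\top U)\operatorname{sgn}(\Upsilon_k^\top U')\Big\}\\
&\le1-\frac2\pi\,\mathbb E\,\theta(U,U')+2\Delta\ \le\ \frac19+2\Delta .
\end{aligned}
$$
But (4) says that $(2t-p)/p>\frac13+3\Delta$, and $(\frac13+3\Delta)^2\ge\frac19+2\Delta$. This is a contradiction.

(b) Assumption 1 holds almost surely, so the lower bound is Theorem 3. Rescaling a row $(\Gamma_k,\Upsilon_k)$ leaves every $\mathcal B(V)$ unchanged, and a nonsingular change of treatment coordinates maps cores to cores. We may therefore take $\Upsilon_k=\xi_k$.

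The sets $\{x:(x^\top u)(x^\top u')<0\}$ have Gaussian measure $\theta(u,u')/\pi$. They are Boolean combinations of four halfspaces, so their VC dimension is $O(d)$. For a class of VC dimension $\nu$, the expected uniform deviation of an empirical measure on $p$ points is $O(\sqrt{\nu/p})$ (Vershynin, 2018, Section 8.3). The bounded differences inequality then gives
$$\Delta(\Upsilon)\le C'\sqrt{\{d+\log(1/\alpha)\}/p}$$
with probability at least $1-\alpha$, for an absolute constant $C'$.

Part (a) and the trivial bound $v^*(\Upsilon)\le p$ give $v^*(\Upsilon)\le\frac23p+\frac32p\Delta+d$. Since $d/p\le\sqrt{d/p}$, the upper bound follows. ∎

### A.3 Proof of Section 4

**Proof of Proposition 1.** Since $|V^*|\ge v$, we have $\hat b\in\Lambda\hat{\mathcal B}(V^*)$.

(a) For small $e$ and every $H\subset V^*$,
$$\det(\hat\Upsilon_H)^2/\det(\Upsilon_H)^2=1+O(e),\qquad \hat\beta^H-\beta^H=O(e),$$
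with constants depending only on the valid rows. The normalized weights of Lemma 1(a) therefore change by factors $1+O(e)$, uniformly over $w$ with support $V^*$. Hence $\sup_w\|\hat\beta(w)-\beta(w)\|=O(e)$. Taking closures and applying $\Lambda$ proves the claim.

(b) By Lemma 1(a), $\hat b=\sum_{H\subset V^*}\omega_H\Lambda\hat\beta^H$ for some probability weights $\omega_H$. Convexity of $\mathcal E$ gives $\sum_H\omega_H\Lambda\beta^H\in\hat b+\mathcal E$, and this point belongs to $\Lambda\mathcal K(V^*)$. ∎
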